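# Beyond Christoffel sampling: the sample complexity of active learning from data along lines

Claude

*Autonomous unpublished manuscript*

## Abstract

The CS4ML framework of Adcock, Cardenas and Dexter learns a function from roughly $\kappa\log J$ samples, where $\kappa$ bounds the integral of a Christoffel function and $J$ subspaces cover the differences of the model class. We determine how far this can be improved when a sample is the restriction of the target to an axis-parallel line in a product of $d$ domains, as in Cartesian MRI. Whenever the Christoffel function is at most $\kappa$ times a product density, on the order of $(\kappa\log(eJ))^{1-1/d}$ lines suffice at any fixed accuracy. We prove a matching lower bound for all nonadaptive methods, including those that sample along arbitrary curves of unit length. If exact recovery is required, the optimal order is $\kappa^{1-1/d}\log(2\kappa J)$, with or without adaptivity. Finally, we construct a linear space on which the CS4ML estimator needs on the order of $\kappa$ lines, however they are chosen and weighted.

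## 1 Introduction

In active regression, a learner decides where to observe an unknown function $f^*$ and then approximates it from a model class $\mathbb F$. In the CS4ML framework of Adcock, Cardenas and Dexter [1], an observation $L(\theta)(f^*)$ may be the output of a general linear operator. Their method draws the $\theta_i$ according to generalized Christoffel functions and computes a weighted least-squares fit

$$\hat f\in\operatorname*{argmin}_{f\in\mathbb F}\ \sum_{i=1}^m b_i\,\|L(\theta_i)(f^*-f)\|^2,\qquad b_i>0. \tag{1}$$

This paper finds the worst-case optimal sample complexity when each observation is the restriction of $f^*$ to a line.

### 1.1 Motivations

Data along curves is one of the main reasons given in [1] for going beyond point samples, and the MRI experiment there samples Cartesian lines in $k$-space. Yet in the worst case, the guarantees of [1] and its sequel [2] ask for as many lines as they would ask for points.

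If all lines are parallel, nothing better is possible, since the model class may consist of functions that are constant along them. However, the framework also admits multimodal data, so lines in different directions can be combined. We ask whether this helps for general model classes, with no tensor, low-rank or sparsity structure, and by how much.

### 1.2 Contributions

We show that $m$ lines in $d$ directions are worth $m^{d/(d-1)}$ point samples in the minimax sense. Let $T=\kappa\log(eJ)$. Up to constants depending on $d$:

1. At fixed accuracy, $T^{1-1/d}$ nonadaptive lines are sufficient and necessary. Arbitrary curves of unit length do no better.
2. With $m_c\le T$ lines in direction $c$, the threshold is $m_1\cdots m_d\asymp T^{d-1}$.
3. For error bounds with no additive term, $\kappa^{1-1/d}\log(2\kappa J)$ lines are sufficient and necessary. The logarithm is needed even for linear spaces and adaptive methods.
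4. No choice of sampling measures or weights in (1) attains these rates.

Appendix A discusses earlier work and the origins of the ideas we use.

## 2 The line-sampling problem and main results

### 2.1 Main definitions

Let $d\ge2$ and let $(D,\rho)$ be the product of probability spaces $(D_c,\rho_c)$, $c=1,\dots,d$. We assume that $L^2_\rho(D)$ is separable and write $\|\cdot\|$ for its norm. Functions are complex-valued, measurable and defined everywhere. The symbols $C_d,\epsilon_d,\eta_d$ denote positive constants depending only on $d$.

**Definition 2.1 (Lines and methods).** A *line in direction $c$* is a set $\{w\}\times D_c$, where $w\in\prod_{a\ne c}D_a$. Sampling it reveals the function $L_c(w)(f^*)=f^*(w,\cdot)$. A *method* samples lines, possibly at random, and returns a function $\hat f$. It is *nonadaptive* if the lines do not depend on $f^*$.

**Definition 2.2 (Model classes).** Let $\kappa\ge1$ and $J\in\mathbb N$. Suppose that $\mathbb G=\mathbb F_1\cup\dots\cup\mathbb F_J$ is a union of subspaces satisfying

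$$|g(x)|^2\le\kappa\,\nu(x)\,\|g\|^2,\qquad g\in\mathbb G,\ x\in D, \tag{2}$$

where $\nu(x)=\nu_1(x_1)\cdots\nu_d(x_d)$ and each $\nu_c$ is a positive probability density on $(D_c,\rho_c)$. A nonempty set $\mathbb F\subseteq L^2_\rho(D)$ is a *$(\kappa,J)$-class* if $\mathbb F-\mathbb F\subseteq\mathbb G$ for some such $\mathbb G$. It is a *$(\kappa,J,\eta)$-class* if, more generally, $\operatorname{dist}(u,\mathbb G)\le\eta\|u\|$ for all $u\in\mathbb F-\mathbb F$.

Condition (2) says that the pointwise Christoffel function $K(\mathbb G)(x)=\sup_{g\in\mathbb G\setminus\{0\}}|g(x)|^2/\|g\|^2$ is at most $\kappa\nu$. Hence $\sum_k|\phi_k|^2\le\kappa\nu$ for orthonormal functions $\phi_k\in\mathbb F_j$, and $\dim\mathbb F_j\le\kappa$.

The operators $L_1,\dots,L_d$, with values in $L^2_{\rho_c}(D_c)$, fit the framework of [1]. By (2), their generalized Christoffel functions have integrals at most $\kappa$. For a $(\kappa,J)$-class, the results of [1] therefore give

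$$\mathbb E\|f^*-\hat f\|^2\le C_d\inf_{f\in\mathbb F}\|f^*-f\|^2+\delta\qquad\text{whenever }\|f^*\|\le1, \tag{3}$$

using $C_d\,\kappa\log(2\kappa J/\delta)$ lines. This is the bound we improve.

### 2.2 Summary of main results

**Theorem 2.3 (Optimal number of lines).** Let $T=\kappa\log(eJ)$ and let $m_1,\dots,m_d\in[1,T]$ satisfy $m_1\cdots m_d=T^{d-1}$. For example, $m_c=T^{1-1/d}$ for all $c$.

(i) For every $(\kappa,J,\eta_d)$-class and $0<\delta<1$, some nonadaptive method uses at most $C_d\,m_c\log(2/\delta)$ lines in each direction $c$ and returns $\hat f\in\mathbb F$ satisfying (3).

(ii) Let $\kappa\ge2^{d+3}$. There is a $(\kappa,J)$-class on $[0,1)^d$, with Lebesgue measure, such that every nonadaptive method using at most $\epsilon_dm_c$ lines in each direction $c$ has

$$\mathbb E\|f^*-\hat f\|^2\ge1/16\qquad\text{for some }f^*\in\mathbb F\text{ with }\|f^*\|=1.$$

The same holds for nonadaptive methods using at most $\epsilon_dT$ point samples. When the $m_c$ are equal, it also holds for those that observe $f^*$ on at most $\epsilon_dT^{1-1/d}$ arbitrary curves of length at most one.

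The exponent $1-1/d$ applies to the complexity term $\log(eJ)$ as well as to $\kappa$. This part of the gain disappears when $\delta=0$.

**Theorem 2.4 (Optimal number of lines without an additive term).**

(i) For every closed $(\kappa,J)$-class there is a random positive measure $W$, carried by at most $C_d\,\kappa^{1-1/d}\log(2\kappa J)$ lines, with the following property. For every $f^*\in L^2_\rho(D)$, any minimizer $\hat f$ of $\int|f^*-f|^2\,dW$ over $\mathbb F$ satisfies

$$\mathbb E\|f^*-\hat f\|^2\le C_d\inf_{f\in\mathbb F}\|f^*-f\|^2.$$

(ii) Let $\kappa\ge2^{d+1}$. There is a $(\kappa,J)$-class on $[0,1)^d$ such that every method, adaptive or not, that recovers each $f^*\in\mathbb F$ almost surely needs at least $\epsilon_d\,\kappa^{1-1/d}\log(2\kappa J)$ lines. For $J=1$, this class is a linear space.

The analysis in [1] goes through *empirical nondegeneracy*, meaning that the sampled seminorm is equivalent to $\|\cdot\|$ on $\mathbb F-\mathbb F$. Lines with this property determine every element of $\mathbb F$. Part (ii) therefore shows that Theorem 2.3(i) cannot be obtained by that route.

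For the class in part (ii), the generalized Christoffel functions of the $L_c$ are at most $2\kappa^{1-1/d}$. Thus the logarithmic factor in the nondegeneracy bound of [1] cannot be removed by any choice of lines.

**Remark 2.5 (The product density).** Condition (2) cannot be weakened to $\int K(\mathbb G)\,d\rho\le\kappa$. The span of the indicators of the $n$ cubes $[(i-1)/n,i/n)^d$ has $\int K\,d\rho=n$, and each line meets at most one of these cubes.

## 3 Examples

### 3.1 Polynomial regression

The span of any $n$ Fourier modes on the torus is an $(n,1)$-class. The span of any $n$ tensor Legendre polynomials on $(-1,1)^d$ is a $(2^dn,1)$-class, with $\nu$ the Chebyshev density [19]. No structure of the index set is needed. For linear spaces we can also determine the dependence on the approximation factor.

**Corollary 3.1 (Linear spaces).** Let $\kappa\ge2^{d+1}$ and $0<\varepsilon\le1/4$. In the worst case over linear $(\kappa,1)$-classes, the number of lines needed to find $\hat f\in\mathbb F$ with $\mathbb E\|f^*-\hat f\|^2\le(1+\varepsilon)\operatorname{dist}(f^*,\mathbb F)^2$ for all $f^*$ is

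$$\asymp_d\ \kappa^{1-1/d}\log\kappa+(\kappa/\varepsilon)^{1-1/d}.$$

For comparison, the optimal number of point samples for an $n$-dimensional space is of order $n/\varepsilon$ [10].

### 3.2 Fourier imaging with generative models

Let $D=\{-n,\dots,n\}^d$ with the uniform measure, and let $f^*$ be the discrete Fourier transform of an image. A line is then one Cartesian readout. Let $\mathbb F$ be the Fourier transform of the range of a ReLU generative model with latent dimension $p$.

As recalled in [1, App. C.3], $\mathbb F-\mathbb F$ lies in a finite number $J_0$ of subspaces of dimension at most $2p$. By volume comparison, its normalized elements have an $\eta_d$-net of size $J\le J_0(3/\eta_d)^{4p}$. We take the $\mathbb F_j$ to be the spans of the individual net points, so that $K(\mathbb G)\le K(\mathbb F-\mathbb F)$.

Suppose that $K(\mathbb F-\mathbb F)\le\widetilde K$, where $\widetilde K$ is a nonincreasing function of each of $|x_1|,\dots,|x_d|$. Summing over the box $\{x':|x'_c|\le|x_c|\text{ for all }c\}$ gives

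$$\widetilde K(x)\le\Big(\int\widetilde K\,d\rho\Big)\prod_{c=1}^d\frac{2n+1}{2|x_c|+1}.$$

Hence (2) holds with $\kappa=(1+\log(2n+1))^d\int\widetilde K\,d\rho$. In three dimensions, Theorem 2.3 gives (3) from $O\big((\kappa(p+\log J_0))^{2/3}\log(2/\delta)\big)$ readouts.

### 3.3 A linear space on which the CS4ML estimator fails

This example also lies in the discrete Fourier model. Let $D=\mathbb Z_{2n}^d$ with the uniform measure, let $0<\lambda\le1/4$, and put

$$s_c(x)=\sum_{a\ne c}x_a \bmod n,\qquad u(x)=e^{\pi\mathrm i(x_1+\dots+x_d)/n}.$$

Let $V$ be the span of the functions $e^{2\pi\mathrm i\,ls_c/n}$ with $1\le l<n$ and $1\le c\le d$. Set $\mathbb F=V+\operatorname{span}\{1+\lambda u\}$.

**Theorem 3.2 (One weight per line is not enough).** The space $\mathbb F$ is a $(dn,1)$-class. Let $f^*=\lambda u$. For any $m\le\lambda^2n/(16d)$ lines, $m\ge1$, and any positive weights, every minimizer in (1) has $\|\hat f\|\ge1/2$.

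The error is therefore at least $1/4$, even after the shrinkage to the unit ball used in [1], while the best approximation error is at most $\lambda$. For small fixed $\lambda$ and $\delta$, the estimator (1) needs on the order of $n$ lines to satisfy (3). Theorem 2.4 needs only $C_d\,n^{1-1/d}\log(2n)$.

## 4 Theoretical analysis

This section develops the upper bounds. All proofs are in Appendix B. Replacing $\rho_c$ by $\nu_c\rho_c$ and each function $f$ by $f/\sqrt\nu$ preserves norms and line data, so we assume $\nu\equiv1$.

### 4.1 Cross designs and quadrature

**Definition 4.1 (Cross design).** For $c=2,\dots,d$, let $t_c,M_c\in\mathbb N$ satisfy $t_cM_c\ge N$. Independently for each $c$, draw $t_c$ independent points from $\rho_c$. Let $Z_c$ be the set of these points and $\hat\rho_c$ their empirical measure. For $c=1,\dots,d$, put

$$\omega_c=\bigotimes_{a<c}\rho_a\otimes\bigotimes_{a>c}\hat\rho_a,\qquad\mu_c=\omega_c\otimes\rho_c,$$

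with each factor placed in its own coordinate. Given these measures, independently draw $w_{c,1},\dots,w_{c,M_c}\sim\omega_c$ for $c\ge2$, and let $\hat\omega_c$ be their empirical measure.

The *cross design of order $N$* consists of the $M_c$ lines $\{w_{c,i}\}\times D_c$ for each $c\ge2$, and the at most $t_2\cdots t_d$ lines in direction 1 that make up $D_1\times Z_2\times\dots\times Z_d$.

Note that $\mu_{c-1}=\omega_c\otimes\hat\rho_c$, $\mu_d=\rho$ and $\mathbb E\mu_c=\rho$. The choice $t_c=t$, $M_c=t^{d-1}$ gives order $t^d$ with at most $dt^{d-1}$ lines. The design carries the measures

$$Q=\mu_1+\sum_{c=2}^d\hat\omega_c\otimes(\rho_c-\hat\rho_c),\qquad \bar Q=\mu_1+\sum_{c=2}^d\hat\omega_c\otimes(\rho_c+\hat\rho_c).$$

We write $Q(g)$ for $\int g\,dQ$. Clearly $|Q(g)|\le\bar Q(|g|)$ and $\mathbb E\bar Q=(2d-1)\rho$. For $d=2$, $Q$ is the average over the rows, plus the average over the columns, minus the average over their crossing points.

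**Lemma 4.2 (Quadrature).** For every $g\in L^2_\rho(D;\mathbb C^k)$,

$$\mathbb E\Big|Q(g)-\int g\,d\rho\Big|^2\le\frac dN\int|g|^2\,d\rho.$$

Let $P_j$ be the orthogonal projection onto $\mathbb F_j$. For an orthonormal basis $(\phi_k)$ of $\mathbb F_j$, put $P_j^Qy=\sum_kQ(y\bar\phi_k)\phi_k$. Applying the lemma to $g=(y\bar\phi_k)_k$ gives

$$\mathbb E\|P_j^Qy-P_jy\|^2\le\frac{d\kappa}N\|y\|^2. \tag{4}$$

### 4.2 Aggregation from lines

Choosing among $J$ subspaces by a union bound would multiply the number of lines by $\log J$. The next lemma avoids this. It uses $M$ complete rows to learn a prior over $J$ candidates. It then predicts each row separately, from that prior and $t$ entries of the row. These entries need only be known approximately.

**Lemma 4.3 (Extension from rows and columns).** Let $(U,\omega)$ and $(Z,\zeta)$ be probability spaces, and let $y,g_1,\dots,g_J:U\times Z\to\mathbb C$ have modulus at most $1/2$. Let $w_1,\dots,w_M\sim\omega$ and $z_1,\dots,z_t\sim\zeta$ be independent, and let $\hat\zeta$ be the empirical measure of the $z_k$. Let $\tilde y$ be a bounded random function on $U\times\{z_1,\dots,z_t\}$, which may depend on these points in any way.

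From the $g_j$, the rows $y(w_i,\cdot)$ and $\tilde y$, one can compute a function $h$ on $U\times Z$ with $|h|\le1/2$ and

$$\mathbb E\|h-y\|^2_{\omega\otimes\zeta}\le8\Big(\min_j\|y-g_j\|^2_{\omega\otimes\zeta}+\frac{\log J}{Mt}\Big)+12\,\mathbb E\|\tilde y-y\|^2_{\omega\otimes\hat\zeta}.$$

Applying this in one coordinate after another gives the aggregation rate of $N$ independent points.

**Theorem 4.4 (Aggregation).** Let $g_1,\dots,g_J$ be known functions of modulus at most $B$, and let $y\in L^2_\rho(D)$. From the samples of $y$ on a cross design of order $N$, one can compute $h$ with

$$\mathbb E\|h-y\|^2\le12^d\Big(\min_j\|y-g_j\|^2+\frac{B^2\log J}N\Big).$$

### 4.3 Generalization error and nondegeneracy

Quadrature supplies one candidate from each subspace, and aggregation combines them. Theorem 2.3(i) follows by applying the resulting estimate to successive residuals.

**Lemma 4.5 (Error reduction).** Let $A=8d\cdot12^d$ and $y\in L^2_\rho(D)$. From the samples of $y$ on two independent cross designs of order $N$, one can compute $h$ with

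$$\mathbb E\|h-y\|^2\le A\Big(\operatorname{dist}(y,\mathbb G)^2+\frac{\kappa\log(eJ)}N\|y\|^2\Big).$$

Theorem 2.4(i) rests on a one-sided form of empirical nondegeneracy. The measure $\bar Q$ differs from those allowed in (1) by putting extra mass on finitely many points of the lines. This is how it escapes Theorem 3.2.

**Lemma 4.6 (One-sided nondegeneracy).** Let $N\ge64d\kappa$ and let $W$ be the average of $R$ independent copies of $\bar Q$. With probability at least $1-\kappa Je^{-R/(200d)}$,

$$W(|u|^2)\ge\frac{\|u\|^2}{200d}\qquad\text{for all }u\in\mathbb G. \tag{5}$$

## 5 Conclusions, limitations and future work

For data along lines, the worst-case sample complexity of CS4ML can be lowered to its power $1-1/d$, and no nonadaptive method lowers it further. The gain requires several directions and a different estimator.

These results have four limitations. First, they are minimax statements. For a particular class, the generalized Christoffel functions of the lines may be much smaller than $\kappa$, and the bound of [1] may then be better. Second, the constants are exponential in $d$, and the aggregation step enumerates all $J$ candidates. It is therefore not an efficient algorithm for generative models. Third, a fixed perturbation $e\in L^2_\rho$ is handled by applying the theorems to $f^*+e$, but we do not treat noise chosen after the design is known. Fourth, Theorem 2.3(ii) concerns nonadaptive methods only.

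We have found the optimal order for fixed $\delta<1/16$ and for $\delta=0$. The transition between these regimes remains open. Since the $D_c$ are arbitrary, a line may also be a whole block of variables. It would be interesting to treat modalities whose blocks overlap.

## A Further literature and discussion

### A.1 Sampling along lines and curves

The closest general results are [1, 2]. Their bounds multiply a Christoffel-type quantity by a complexity term, and their estimator has the form (1). For sparse images, Bigot, Boyer and Weiss [6] show that parallel lines can be no more informative than points. The guarantees in [3, 7, 18] improve on this when the support has suitable structure.

The exponent $1-1/d$ is that of the Loomis–Whitney inequality [17]. It also governs the length of the shortest path through $T$ points of the unit cube [11], and such paths have been used as MRI trajectories [9]. Theorem 2.3 shows that straight lines achieve the same order, although a line typically passes through at most one of the $T$ points. Multiplicative gains from rows and columns are also known under algebraic assumptions, for example for tensor products of subspaces [14] and low-rank tensors [21].

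### A.2 Origins of the techniques

For $d=2$, the rule $Q$ is a randomized form of Gordon's blending [12], and its error is a degenerate two-sample U-statistic. For larger $d$ it telescopes in the manner of multilevel Monte Carlo. Integration from line samples has also been analysed in computer graphics [20].

Lemma 4.3 combines the progressive mixture rule with a PAC-Bayesian inequality, both standard [8]. Learning a prior from earlier tasks is familiar from lifelong learning [5]. Predictions along one axis serve as labels for the next in [22], which queries a product grid. The work [13] exploits product structure for independent point samples.

Refining a residual with fresh samples is used in [16]. Lemma 4.6 combines the small-ball idea [15] with the trace argument of [4]. We are not aware of an earlier form of Theorem 4.4, or of the sharp rates in Section 2.2.

## B Proofs of the theoretical results

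### B.1 Upper bounds

**Proof of Lemma 4.2.** Put $\Delta_c(w)=\int g(w,\cdot)\,d(\rho_c-\hat\rho_c)$, so that

$$Q(g)=\mu_1(g)+\sum_{c=2}^d\frac1{M_c}\sum_{i=1}^{M_c}\Delta_c(w_{c,i}).$$

Condition on $\hat\rho_2,\dots,\hat\rho_d$. The vectors $\Delta_c(w_{c,i})$ are then independent, with means $\mu_c(g)-\mu_{c-1}(g)$. The conditional mean of $Q(g)$ therefore telescopes to $\int g\,d\rho$, and its conditional variance is at most $\sum_cM_c^{-1}\int|\Delta_c|^2\,d\omega_c$.

For fixed $w$ we have $\mathbb E|\Delta_c(w)|^2\le t_c^{-1}\int|g(w,\cdot)|^2\,d\rho_c$. Since $\omega_c$ is independent of $\hat\rho_c$ and $\mathbb E\mu_c=\rho$, the $c$th term has expectation at most $(M_ct_c)^{-1}\int|g|^2\,d\rho$. ∎

**Proof of Lemma 4.3.** For a positive probability vector $\pi$ on $\{1,\dots,J\}$ and $\ell\in\mathbb R^J$, the Gibbs variational formula reads

$$\Phi(\pi,\ell):=-\frac1t\log\sum_j\pi(j)e^{-t\ell(j)}=\min_q\Big\{q\cdot\ell+\frac1t\mathrm{KL}(q\|\pi)\Big\}. \tag{6}$$

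The minimum is over probability vectors and is attained at $q\propto\pi e^{-t\ell}$. For $w\in U$, define

$$\ell_w(j)=\|(y-g_j)(w,\cdot)\|_\zeta^2,\qquad\hat\ell_w(j)=\|(y-g_j)(w,\cdot)\|_{\hat\zeta}^2,$$

$$\tilde\ell_w(j)=\|(\tilde y-g_j)(w,\cdot)\|^2_{\hat\zeta},\qquad e_w=\|(\tilde y-y)(w,\cdot)\|^2_{\hat\zeta}.$$

Then $\hat\ell_w\le2\tilde\ell_w+2e_w$ and $\tilde\ell_w\le2\hat\ell_w+2e_w$. The estimator is given by

$$\pi_i\propto\exp\Big(-t\sum_{k<i}\ell_{w_k}\Big),\qquad\pi=\frac1M\sum_{i=1}^M\pi_i,\qquad q_w\propto\pi e^{-t\tilde\ell_w},\qquad h(w,z)=\sum_jq_w(j)g_j(w,z).$$

It uses only the permitted data. By convexity, $|h|\le1/2$ and $\|(h-y)(w,\cdot)\|_\zeta^2\le q_w\cdot\ell_w$.

*Step 1: the prior.* The following sum telescopes, and the inequality holds for every $j$:

$$\sum_{i=1}^M\Phi(\pi_i,\ell_{w_i})=-\frac1t\log\Big(\frac1J\sum_{j'}e^{-t\sum_i\ell_{w_i}(j')}\Big)\le\sum_{i=1}^M\ell_{w_i}(j)+\frac{\log J}t.$$

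The point $w_i$ is independent of $\pi_i$, and $\Phi$ is convex in its first argument. Taking expectations and dividing by $M$ gives

$$\mathbb E\int\Phi(\pi,\ell_w)\,d\omega(w)\le\min_j\|y-g_j\|_{\omega\otimes\zeta}^2+\frac{\log J}{Mt}. \tag{7}$$

*Step 2: one row.* Fix $w$. Since $|y-g_j|^2\le1$ and $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb Ee^{-t\hat\ell_w(j)}\le e^{-t\ell_w(j)/2}$. The prior $\pi$ is independent of the $z_k$, so Jensen's inequality gives $\mathbb E\,\Phi(\pi,\hat\ell_w-\ell_w/2)\ge0$.

Formula (6) bounds this $\Phi$ from above for every $q$, however $q$ depends on the data. Taking $q=q_w$,

$$\tfrac12\mathbb E[q_w\cdot\ell_w]\le\mathbb E\Big[q_w\cdot\hat\ell_w+\frac1t\mathrm{KL}(q_w\|\pi)\Big]\le2\,\mathbb E\Phi(\pi,\tilde\ell_w)+2\,\mathbb Ee_w.$$

Now let $q^\circ$ attain the minimum for $\Phi(\pi,\ell_w)$. It is independent of the $z_k$, so $\mathbb E[q^\circ\cdot\hat\ell_w]=\mathbb E[q^\circ\cdot\ell_w]$. Hence

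$$\mathbb E\Phi(\pi,\tilde\ell_w)\le\mathbb E\Big[2q^\circ\cdot\hat\ell_w+2e_w+\frac1t\mathrm{KL}(q^\circ\|\pi)\Big]\le2\,\mathbb E\Phi(\pi,\ell_w)+2\,\mathbb Ee_w.$$

Together these give $\mathbb E[q_w\cdot\ell_w]\le8\,\mathbb E\Phi(\pi,\ell_w)+12\,\mathbb Ee_w$. Integrate over $w$ and apply (7). ∎

**Proof of Theorem 4.4.** Suppose first that $y$ and the $g_j$ have modulus at most $1/2$. Put $a=\min_j\|y-g_j\|^2+(\log J)/N$. We construct functions $h_c$ on $D_1\times\dots\times D_c\times Z_{c+1}\times\dots\times Z_d$ and write $E_c=\mathbb E\|h_c-y\|^2_{\mu_c}$.

The lines in direction 1 give $h_1=y$, so $E_1=0$. For $c\ge2$, condition on $\hat\rho_{c+1},\dots,\hat\rho_d$. The points $w_{c,i}$ and the points defining $\hat\rho_c$ are then independent. Let $h_c$ be the output of Lemma 4.3 with

$$U=\prod_{a'<c}D_{a'}\times\prod_{a'>c}Z_{a'},\qquad\omega=\omega_c,\qquad\zeta=\rho_c,\qquad\tilde y=h_{c-1}.$$

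Since $\omega_c\otimes\hat\rho_c=\mu_{c-1}$ and $\mathbb E\mu_c=\rho$, we obtain $E_c\le8a+12E_{c-1}$. Thus $E_d\le12^{d-1}a$.

In general, we may assume $B>0$, since otherwise $h=0$ works. Let $y'$ be the pointwise projection of $y$ onto the disc of radius $B$. Both $|y'-g_j|$ and $|y-y'|$ are at most $|y-g_j|$. Applying the first case to $y'/(2B)$ and $g_j/(2B)$ and rescaling gives

$$\mathbb E\|h-y\|^2\le2\cdot12^{d-1}\Big(\min_j\|y-g_j\|^2+\frac{4B^2\log J}N\Big)+2\min_j\|y-g_j\|^2,$$

which implies the claim. ∎

**Proof of Lemma 4.5.** From the first design compute $r=\bar Q(|y|^2)^{1/2}$ and $g_j=\mathcal T_r(P_j^Qy)$, where $\mathcal T_r$ is the metric projection onto the ball of radius $r$ in $L^2_\rho$. Then $g_j\in\mathbb F_j$, so $|g_j|\le\sqrt\kappa\,r$.

Fix $j$ such that $u=P_jy$ is a closest point to $y$ in $\mathbb G$, and put $e=y-u$. Since $\mathcal T_r$ is 1-Lipschitz,

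$$\|y-g_j\|\le\|e\|+\|P_j^Qy-u\|+(\|u\|-r)_+.$$

The last term vanishes if $u=0$. Otherwise put $b=\bar Q(|u|^2)^{1/2}$. Then $r\ge b-\bar Q(|e|^2)^{1/2}$ and $b^2\ge Q(|u|^2)$, so

$$(\|u\|-r)_+\le\bar Q(|e|^2)^{1/2}+\frac{(\|u\|^2-b^2)_+}{\|u\|}\le\bar Q(|e|^2)^{1/2}+\frac{\big|Q(|u|^2)-\|u\|^2\big|}{\|u\|}.$$

By Lemma 4.2 and $\int|u|^4\,d\rho\le\kappa\|u\|^4$, the last fraction has second moment at most $d\kappa\|y\|^2/N$. Using (4) and $\mathbb E\bar Q=(2d-1)\rho$ for the other terms,

$$\mathbb E\|y-g_j\|^2\le8d\Big(\|e\|^2+\frac\kappa N\|y\|^2\Big).$$

Now condition on the first design and apply Theorem 4.4 to the second, with $B=\sqrt\kappa\,r$. The result follows because $\mathbb Er^2\le2d\|y\|^2$. ∎

**Proof of Theorem 2.3(i).** Set $\eta_d=(96A)^{-1/2}$, $t_c=\lceil T/m_c\rceil$ and $M_c=\lceil48Am_c\rceil$. This design has order $N=48AT$. It has $M_c$ lines in each direction $c\ge2$, and at most $\prod_{c\ge2}(2T/m_c)=2^{d-1}m_1$ lines in direction 1.

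Let $\sigma=\operatorname{dist}(f^*,\mathbb F)$ and $\tau=\sqrt{\delta/12}$. Given $f\in\mathbb F$, put $y=f^*-f$. For any $f^\circ\in\mathbb F$,

$$\operatorname{dist}(y,\mathbb G)\le\|f^*-f^\circ\|+\eta_d\|f^\circ-f\|,$$

and therefore $\operatorname{dist}(y,\mathbb G)\le2\sigma+\eta_d\|y\|$.

Apply Lemma 4.5 to $y$ with two fresh designs. Let $f'$ be the first element of a fixed dense sequence in $\mathbb F$ with $\|f+h-f'\|\le\operatorname{dist}(f+h,\mathbb F)+\tau$. Then $\|f^*-f'\|\le2\|h-y\|+\sigma+\tau$, so

$$\begin{aligned}\mathbb E\|f^*-f'\|^2&\le12A\big(8\sigma^2+(2\eta_d^2+T/N)\|y\|^2\big)+3\sigma^2+3\tau^2\\&\le\tfrac12\|f^*-f\|^2+99A\sigma^2+3\tau^2.\end{aligned}$$

Start from $f_0\in\mathbb F$ with $\|f_0\|\le\operatorname{dist}(0,\mathbb F)+1$, so that $\|f^*-f_0\|\le\sigma+3$. After $R=\lceil\log_2(36/\delta)\rceil$ steps, the expected squared error is at most

$$2^{-R}(2\sigma^2+18)+198A\sigma^2+6\tau^2\le200A\sigma^2+\delta.$$

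All $2R$ designs can be drawn in advance, so the method is nonadaptive. ∎

**Proof of Lemma 4.6.** Fix $j$. Let $G$ be the positive semidefinite operator on $\mathbb F_j$ with $\langle Gv,v\rangle=\bar Q(|v|^2)$. For a unit vector $u\in\mathbb F_j$, completing the square gives

$$1-\langle(\mathrm{Id}+G)^{-1}u,u\rangle=\min_{v\in\mathbb F_j}\big\{\|u-v\|^2+\bar Q(|v|^2)\big\}. \tag{8}$$

By (4) and Markov's inequality, with probability at least $1/2$ both $\|P_j^Qu-u\|\le1/4$ and $\bar Q(|u|^2)\le8d$ hold. On this event, any $v\in\mathbb F_j$ with $\|u-v\|\le1/4$ satisfies

$$\tfrac7{16}\le|\langle P_j^Qu,v\rangle|=|Q(u\bar v)|\le\big(8d\,\bar Q(|v|^2)\big)^{1/2}.$$

So (8) is at least $1/(50d)$ on this event, and it is always nonnegative. As $u$ was arbitrary,

$$\mathbb Ee^{-G}\preceq\mathbb E(\mathrm{Id}+G)^{-1}\preceq\Big(1-\frac1{100d}\Big)\mathrm{Id}.$$

We now use the Golden–Thompson inequality, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for self-adjoint $X,Y$. Applied repeatedly to independent copies of $G$, it gives

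$$\mathbb E\operatorname{tr}e^{-(G_1+\dots+G_R)}\le\kappa e^{-R/(100d)}.$$

By Markov's inequality, the least eigenvalue of $G_1+\dots+G_R$ is below $R/(200d)$ with probability at most $\kappa e^{-R/(200d)}$. A union bound over $j$ completes the proof. ∎

**Proof of Theorem 2.4(i).** Take $t_c=t=\lceil(64d\kappa)^{1/d}\rceil$, $M_c=t^{d-1}$ and $R=\lceil200d\log(2\kappa J)\rceil$. Condition the measure $W$ of Lemma 4.6 on (5). This event does not involve $f^*$ and has probability at least $1/2$, so afterwards $\mathbb EW\le4d\rho$. For any $f\in\mathbb F$, (5) and the minimality of $\hat f$ give

$$\|\hat f-f\|^2\le200d\,W(|\hat f-f|^2)\le800d\,W(|f^*-f|^2).$$

Hence $\mathbb E\|f^*-\hat f\|^2\le(2+6400d^2)\|f^*-f\|^2$. At most $Rdt^{d-1}$ lines are used. ∎

### B.2 Lower bounds and examples

In the first two proofs we put $I=\lfloor\sqrt J\rfloor$ and take $\mathbb F=V_1\cup\dots\cup V_I$ for suitable subspaces $V_j$. Then $\mathbb F-\mathbb F$ is exactly the union of the at most $J$ spaces $V_i+V_j$. We verify (2) with $\nu\equiv1$.

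**Proof of Theorem 2.3(ii).** *The class.* Let $k_c=\lceil T/m_c\rceil$ and divide $[0,1)^d$ into $S=k_1\cdots k_d$ half-open cells with sides $1/k_c$. Then $T\le S\le2^dT$. Put

$$p=\lceil2^{d+2}\log(eJ)\rceil,\qquad b=\lfloor T/p\rfloor\ge\kappa/2^{d+4},$$

and choose $b$ disjoint blocks of $p$ cells each.

By Hoeffding's inequality, a uniform vector in $\{\pm1\}^p$ has inner product exceeding $p/2$ in modulus with a given sign vector with probability at most $2e^{-p/8}<1/I$. We can thus successively choose $s_1,\dots,s_I\in\{\pm1\}^p$ with $|\langle s_i,s_j\rangle|\le p/2$ for $i\ne j$.

Let $f_{j,a}$ equal $\sqrt{S/p}\,s_j(l)$ on the $l$th cell of block $a$, and zero elsewhere. It has norm one. Let $V_j=\operatorname{span}\{f_{j,a}:a\le b\}$. On block $a$, any $v\in V_i+V_j$ has the form $\alpha f_{i,a}+\beta f_{j,a}$, where we take $\beta=0$ if $i=j$. There,

$$|v|^2\le\frac{2S}p(|\alpha|^2+|\beta|^2)\le\frac{4S}p\|v\|^2\le\kappa\|v\|^2.$$

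So $\mathbb F$ is a $(\kappa,J)$-class.

*Counting cells.* A point meets one cell, and a line in direction $c$ meets $k_c\le2T/m_c$ cells. When the $m_c$ are equal, all $k_c$ equal some $k\le2T^{1/d}$. A curve of length at most one then splits into $k$ arcs of length at most $1/k$, each meeting at most $2^d$ cells.

With $\epsilon_d=2^{-2d-9}$, the number of cells met is in every case at most

$$2^{-d-8}T\le\tfrac14\,b\log_2(2I).$$

Here we used $\log(eJ)\le1+2\log(2I)\le3\log_2(2I)$. Hence at least half of the blocks contain at most $\frac12\log_2(2I)$ visited cells. An integer of at most this size is at most $\log_2I$, including when $I=1$.

*The error.* Draw $f^*$ uniformly from the functions $\pm f_{j,a}$, and fix the randomness of the method. With probability at least $1/2$, block $a$ has at most $\log_2I$ visited cells. The $2I$ targets on such a block produce at most $I$ different data sets. They are at mutual distance at least one, so at least half of them have $\|f^*-\hat f\|\ge1/2$. The average squared error is therefore at least $1/16$, and some fixed target attains this. ∎

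**Proof of Theorem 2.4(ii).** Let $k=\lfloor\frac12(\kappa/2)^{1/d}\rfloor\ge1$. If $Ik$ is bounded in terms of $d$, then so are $\kappa$ and $J$. In that case the space of constants, which needs one line, proves the claim. So assume that $Ik$ is large, and let $q\ge2$ be the largest even integer with $2^{qd}\le\sqrt{Ik}$.

*Sets that are hard to hit.* Divide $[0,1)^d$ into $k^d$ cubes, and each cube into $q^d$ cells. A *half-box* of a cube is a product set that keeps $q/2$ of the $q$ subintervals in each coordinate. It has measure $(2k)^{-d}$, and a cube has at most $2^{qd}$ half-boxes. For each $j\le I$ and each cube $B$, choose a half-box $E_{j,B}$ uniformly and independently.

Fix $m=\lfloor qk^{d-1}/4\rfloor$ lines. Each meets $k$ cubes, so at least half of the cubes meet at most $q/2$ lines. In such a cube some half-box avoids all the lines: for each line, omit the subinterval containing one of its fixed coordinates. The probability that the lines meet every $E_{j,B}$ is therefore at most

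$$(1-2^{-qd})^{Ik^d/2}\le\exp\big(-\tfrac12k^{d-1}\sqrt{Ik}\big).$$

There are $d(kq)^{d-1}\le(2kq)^d$ possibilities for the set of cells met by one line. For $m$ lines there are at most $\exp\big(\tfrac14dqk^{d-1}\log(2kq)\big)$ possibilities. Since $dq\log(2kq)=O(\log^2(Ik))$, the union bound is below one for large $Ik$. We fix half-boxes such that any $m$ lines miss at least one of them.

*The class.* Put

$$\phi_{j,B}(x)=(2k)^{d/2}e^{2\pi\mathrm i\,jkqx_1}1_{E_{j,B}}(x),\qquad V_j=\operatorname{span}_B\,\phi_{j,B}.$$

The exponentials for different $j$ are orthogonal on every cell, so the $\phi_{j,B}$ are orthonormal. For fixed $j$ their supports are disjoint. Hence $K(V_i+V_j)\le2(2k)^d\le\kappa$.

A line meets a half-box in length at most $1/(2k)$. So $\|L_c(w)(v)\|^2\le2(2k)^{d-1}\|v\|^2$ on $V_i+V_j$, which proves the bound stated after the theorem.

*The method.* Suppose a method using at most $m$ lines recovers each element of $\mathbb F$ almost surely. Fix its randomness so that it recovers $0$ and all of the finitely many $\phi_{j,B}$. The lines it samples on the target $0$ miss some $E_{j,B}$. It then behaves identically on $\phi_{j,B}$, a contradiction. Finally,

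$$m+1>qk^{d-1}/4\ge\epsilon_d\,\kappa^{1-1/d}\log(2\kappa J).\qquad∎$$

**Proof of Corollary 3.1.** Let $P$ be the orthogonal projection onto $\mathbb F$, and let $P^Q$ be defined as before (4). For the upper bound, take $\hat f$ from Theorem 2.4(i) and return $\hat f+P^Q(f^*-\hat f)$, using a fresh design of order $N$. By (4), the expected squared distance of this function from $Pf^*$ is at most $(d\kappa/N)\,C_d\operatorname{dist}(f^*,\mathbb F)^2$. By Pythagoras, $N=dC_d\kappa/\varepsilon$ suffices.

The first term of the lower bound is Theorem 2.4(ii). For the second, put $k=\lfloor\kappa^{1/d}\rfloor$ and $l=\lfloor(4\varepsilon)^{-1/d}\rfloor$. Let $\mathbb F$ consist of the functions that are constant on each of $k^d$ equal cubes. Let $f^*$ be the normalized indicator of a uniformly chosen grid cell of side $1/(kl)$, so that $\|Pf^*\|^2=l^{-d}\ge4\varepsilon$.

On the target $0$ the method must return $0$. If it uses at most $(kl)^{d-1}/2$ lines, those it samples on the target $0$ miss the chosen cell with probability at least $1/2$. Hence $\mathbb E\|\hat f-Pf^*\|^2\ge2\varepsilon$, whereas the required guarantee bounds this quantity by $\varepsilon$. ∎

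**Proof of Theorem 3.2.** The functions $1$, $u$ and the $d(n-1)$ generators of $V$ are distinct characters of $\mathbb Z_{2n}^d$. Therefore

$$K(\mathbb F)=d(n-1)+\frac{|1+\lambda u|^2}{1+\lambda^2}\le dn.$$

On a line in direction $c$, the function $s_c$ is constant, while $s_a$ is uniformly distributed on $\mathbb Z_n$ for $a\ne c$. Let $S_c$ be the set of values of $s_c$ on the sampled lines in direction $c$. Put

$$\theta=\frac1n\sum_c|S_c|\le\frac mn\le\frac12,\qquad g=1-\sum_c1_{S_c}(s_c).$$

Then $g\in(1-\theta)+V$, so $f=\lambda u+g/(1-\theta)$ belongs to $\mathbb F$. On a sampled line in direction $c$ we have $g=-\sum_{a\ne c}1_{S_a}(s_a)$, whose mean square is at most $(d-1)\theta$. Thus $f^*-f$ has mean square at most $4dm/n\le\lambda^2/4$ on every sampled line.

Now write a minimizer as $\hat f=\alpha(1+\lambda u)+v$ with $v\in V$. Translation by $n$ along any line changes the sign of $u$ and fixes $\alpha+v$, so these two functions are orthogonal on that line. Hence $f^*-\hat f$ has mean square at least $|1-\alpha|^2\lambda^2$ on every line.

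Comparing $\hat f$ with $f$ in (1) gives $|1-\alpha|\le1/2$, whatever the weights. It follows that $\|\hat f\|\ge\big|\int\hat f\,d\rho\big|=|\alpha|\ge1/2$. ∎
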